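# A Nearly Tight Tradeoff between Rounds and Approximation Factor for the Number of Relevant Variables of a Noisy Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the number of relevant variables of a noisy Boolean function can be approximated when the queries are made in $r$ batches. The task is to distinguish functions that are $0.01$-close to a $k$-junta from functions that are $0.49$-far from every $K$-junta, under the uniform distribution. For every $r\ge2$ we show that the best factor $K/k$ attainable with $\mathrm{poly}(k)$ queries is $k^{1/(r-1)}$, up to factors polylogarithmic in $k$. For constant $r$, improving this factor by any fixed power of $k$ costs $\exp(k^{\Omega(1)})$ queries. It follows that a constant-factor approximation with polynomially many queries, and in particular ordinary tolerant junta testing, needs $\Omega(\log k/\log\log k)$ rounds. In a single round the query complexity is $2^{\tilde\Theta(\sqrt k)}$, however large $K$ is.

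## 1 Introduction

Before trying to learn a function, one would like to know roughly how many of its variables matter. A function $f:\{0,1\}^n\to\{-1,1\}$ is a *$k$-junta* if it depends on at most $k$ variables. Fischer et al. [12] asked whether testing juntas becomes cheaper if the number of variables need only be determined approximately. Ron and Tsur [19] showed that it hardly does. Separating $k$-juntas from functions at constant distance from all $2k$-juntas takes $\Omega(k/\log k)$ queries, and $O(k)$ queries suffice. Their algorithm can ask all of its queries in one batch.

A little noise can make every variable relevant. The meaningful quantity is then the number of variables needed to *approximate* $f$. For $K\ge k$ and $\alpha_1<\alpha_2$, a *$(k,K,\alpha_1,\alpha_2)$-tester* accepts if $f$ is $\alpha_1$-close to a $k$-junta, and rejects if $f$ is $\alpha_2$-far from every $K$-junta, in each case with probability at least $2/3$. It must work for every $n$. We call $K/k$ the *approximation factor* and write $\epsilon=\alpha_2-\alpha_1$.

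Here approximation appears to help a great deal. For $K=k$ and constant $\epsilon$, the best published bound is $2^{\tilde O(k^{1/3})}$ queries [10]. In contrast, $\mathrm{poly}(k/\epsilon)$ queries suffice for $K=O(k^2/\epsilon^2)$, as shown by De, Mossel and Neeman [11], and even for $K=O(k/\epsilon^2)$, as shown by Iyer, Tal and Whitmeyer [13]. Earlier, Blais et al. [3] had obtained $K=4k$ when $\alpha_2\ge16\alpha_1$.

Much less is known about lower bounds. For $K=k$, non-adaptive testers need $2^{\Omega(\sqrt k)}$ queries [8], which is nearly tight [16]. The adaptive lower bounds of Chen and Patel [9] and of Tal and Yuan [22] are superpolynomial only when $\epsilon=o(1)$.

This leaves the following question. *Can the number of relevant variables of a noisy function be approximated with a few batches of queries, as it can without noise? If not, how much does each further batch buy?* An *$r$-round* algorithm makes its queries in $r$ batches, each chosen after seeing the answers to the earlier ones.

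**Our Results.** We answer this question up to polylogarithmic factors, for all $r$. The complexity is governed by the parameter

$$\Lambda=k/K^{1-1/r}.$$

Our main result is the following lower bound.

**Theorem 1.1** *There is a constant $C$ such that the following holds for all $r\ge2$ and $K\ge k\ge2$ with $\Lambda\ge Cr^2\log^5k$. Every $r$-round $(k,K,0.01,0.49)$-tester makes $\exp\big(\Omega((\Lambda/r^2)^{1/9})\big)$ queries.*

We have $\Lambda=1$ exactly when $K=k^{1+1/(r-1)}$. At essentially this point the problem becomes easy.

**Theorem 1.2** *There is a constant $C$ such that for all $r\ge2$ and $K\ge Cr^2k^{1+1/(r-1)}/\epsilon^2$, there is an $r$-round $(k,K,\alpha_1,\alpha_2)$-tester that makes $\mathrm{poly}(k,r,1/\epsilon)$ queries.*

Below this threshold, an exponential in a power of $\Lambda$ is also sufficient.

**Theorem 1.3** *There is a constant $C$ such that for all $r\ge1$ and $K\ge Ck\log^2(2k)/\epsilon^2$, there is an $r$-round $(k,K,\alpha_1,\alpha_2)$-tester that makes $\exp\big((1+\sqrt\Lambda)\cdot\mathrm{poly}(\log K,1/\epsilon)\big)$ queries.*

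For one round, no approximation factor helps. The next bound nearly matches the $2^{\tilde O(\sqrt k)}$-query non-adaptive tester of Nadimpalli and Patel [16], which works already for $K=k$.

**Theorem 1.4** *For every $K\ge k$, a one-round $(k,K,0.01,0.49)$-tester makes $2^{\Omega(\sqrt k)}$ queries.*

Substituting parameters in these theorems gives the following.

**Corollary 1.5** *Let $\alpha_1=0.01$ and $\alpha_2=0.49$, and let $k$ be large.*

1. *For $2\le r\le\log k$, polynomially many queries in $r$ rounds achieve the factor $O(r^2k^{1/(r-1)})$. Any factor between $1$ and $k^{1/(r-1)}/\log^{40}k$ requires $k^{\Omega(\log k)}$ queries.*
2. *For every constant $c\ge3$, achieving the factor $\log^ck$ with polynomially many queries takes $\Theta(\log k/\log\log k)$ rounds. The lower bound holds for all smaller factors, including $K=k$.*
3. *For every constant $r\ge1$ there is a factor $\Theta(k^{1/r})$ that is achievable with $\mathrm{poly}(k)$ queries in $r+1$ rounds, but requires $\exp(k^{\Omega(1/r^2)})$ queries in $r$ rounds.*

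Thus the quadratic value of $K$ in [11] is essentially the best possible in two rounds, and the linear value in [13] needs almost logarithmically many rounds. Canonne and Gur [7] established round hierarchies for other properties. Item 3 shows that an exponential hierarchy arises from juntas by varying only the approximation factor.

We do not determine the right power of $\Lambda$, which our bounds place between $1/9$ and $1/2$. We also prove no new lower bound for an unlimited number of rounds.

**Techniques.** Our hard functions are signs of Gaussian processes on the cube. The covariance is a product of $r+1$ factors. Each of the first $r$ encodes a secret set of variables, and the last determines whether the function is close to a junta. We show that round $j$ reveals essentially nothing beyond the first $j$ secrets. Layered secrets are familiar from lower bounds for parallel search and optimization [15, 1]. The difficulty here is that every layer must have a constant effect on the distance to juntas, while remaining invisible, to exponential precision, until its turn comes.

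Two ingredients achieve this while losing essentially one factor of $K/k$ per layer, as a tight bound requires.

- Each secret set is a union of a few *public, overlapping* groups of variables. Such a union has a short description, yet it is very likely to hit any given large set.
- The choice of groups is hidden by a distribution that equals the secret with probability close to $1$, although its low-degree moments do not depend on the secret (Claim 3.1). The range of this distribution is independent of the number of groups.

The second ingredient is a multivariate relative of visual secret sharing and bounded indistinguishability [17, 4]. It uses interpolation at the squares, as in work on approximating OR [14, 21].

The algorithm repeatedly selects the variables of large noisy influence, building on [11, 13]. Each round reduces, by about the approximation factor, the number of unselected variables in a typical Fourier term of the best junta. For Theorem 1.3 we simulate several such steps in one round, using ideas from the local estimators of [16] and the sharp noise operator of [10].

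**Organization.** Section 2 collects definitions and basic claims. Section 3 proves Theorems 1.1 and 1.2, and Section 4 proves Theorems 1.3 and 1.4. Section 5 treats other product domains.

## 2 Preliminaries

For $J\subseteq[n]$, let $P_Jf(x)$ be the average of $f$ over the points that agree with $x$ on $J$. This operator keeps exactly the Fourier terms $\hat f(U)\chi_U$ with $U\subseteq J$, and it does not increase the $L_1$ norm. In particular, $\|P_Jf\|_1$ is monotone in $J$.

The distance from $f$ to the nearest function of the variables in $J$ is $(1-\|P_Jf\|_1)/2$. Hence its distance to the $k$-juntas is $(1-c_k(f))/2$, where $c_k(f)=\max_{|J|\le k}\|P_Jf\|_1$.

As in [12, 2], our algorithms divide the variables into $m$ *blocks* by a uniformly random map $h:[n]\to[m]$. For a set of blocks $V$, we write $P_V$ for $P_{h^{-1}(V)}$.

**Claim 2.1** *Let $0<\xi<1$ and $m=\lceil200K^3/\xi^4\rceil$. With probability at least $0.95$, every set $V$ of at most $K$ blocks satisfies $\|P_Vf\|_1\le c_K(f)+\xi$.*

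**Proof:** Let $w_i=\sum_{U\ni i,\,|U|\le K}\hat f(U)^2$, so that $\sum_iw_i\le K$. In each nonempty block, call one variable of largest $w_i$ the *leader*. Let $y_j$ be the sum of $w_i$ over the non-leaders of block $j$. Then $y_j^2$ is at most the sum of $w_iw_{i'}$ over ordered pairs of distinct variables in that block. Therefore $\mathbb E\sum_jy_j^2\le K^2/m$.

A set $U$ of more than $K$ variables has $|h(U)|\le K$ with probability at most $K^2/m$. By Markov's inequality, with probability at least $0.95$, both $\sum_jy_j^2$ and the total Fourier weight of such sets are at most $40K^2/m$.

In this event, let $J$ be the set of leaders of $V$. Then

$$\|P_Vf-P_Jf\|_2^2\le\frac{40K^2}m+\sum_{j\in V}y_j\le\frac{40K^2}m+\sqrt{\frac{40K^3}m}\le\xi^2.\qquad\blacksquare$$

For $T\subseteq[m]$, let $f_T=\sum_{h(U)=T}\hat f(U)\chi_U$ and $\mu(T)=\|f_T\|_2^2$. The functions $f_T$ are orthogonal, $\mu$ is a probability distribution, and $P_Vf=\sum_{T\subseteq V}f_T$.

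**Definition 2.1** *A* multiplier *is a function $b:2^{[m]}\to\mathbb R$. Put $f^b=\sum_Tb(T)f_T$ and $\mu(b)=\sum_Tb(T)\mu(T)$. The multiplier has* weight *at most $w$ if it is given as $b(T)=\sum_Bc_B\mathbf 1[T\subseteq B]$ with $\sum_B|c_B|\le w$.*

The weight of a product is at most the product of the weights. The multiplier $\mathbf 1[i\in T]$ has weight at most $2$. The multiplier $e^{-|T\setminus V|/t}$ has weight $1$: it is the expectation of $\mathbf 1[T\subseteq B]$ when $B$ contains $V$ and contains each other block independently with probability $e^{-1/t}$.

**Claim 2.2** *Let $b$ have weight at most $w$. Then $O(w^2\tau^{-2}\log(1/\delta))$ non-adaptive queries suffice to estimate $\mu(b)$, or $f^b(x)$ for a given $x$, to within $\tau$ with probability $1-\delta$.*

**Proof:** Obtain $y$ from $x$ by resampling the blocks outside $B$. Then $\mathbb Ef(y)=P_Bf(x)$. If $x$ is uniform, then $\mathbb Ef(x)f(y)=\sum_{T\subseteq B}\mu(T)$. Sample $B$ in proportion to $|c_B|$, multiply by the appropriate sign and scale, and apply Hoeffding's inequality. ■

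## 3 Separating Noisy $k$-Juntas from Functions Far from Every $K$-Junta in $r$ Rounds

### 3.1 The Lower Bound

We begin with the device that hides a secret. Write $\langle u\rangle$ for the unit mass at a point $u$, and $1_\theta$ for the indicator vector of a set $\theta$. All measures below have finite support, and inequalities between them are pointwise.

**Claim 3.1** *Let $d\ge1$, $1\le w\le W$ and $0<\delta<1$, and put $U=32wd^5/\delta$. There are distributions $\mathcal D_\theta$ on $[0,U]^W$, one for each $\theta\subseteq[W]$ with $|\theta|\le w$, with the following properties.*

1. *The expectation under $\mathcal D_\theta$ of a polynomial of degree at most $d$ does not depend on $\theta$.*
2. *$\mathcal D_\theta=(\langle1_\theta\rangle+Q_\theta)/(1+\delta)$, where $Q_\theta$ has mass $\delta$ and $0\le Q_\theta\le2\delta M$. Here $M$ is a mixture of product distributions, in each of which every coordinate is at least $1$ with probability at least $1/(2d^2)$.*

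**Proof:** For $l\in[d]$ let $\gamma_l=\prod_{i\in[d]\setminus\{l\}}i^2/(i^2-l^2)$. Then

$$|\gamma_l|=\frac{2(d!)^2}{(d-l)!\,(d+l)!}\le2.$$

Put $s_l=l^2/d^2$. By Lagrange interpolation, every univariate polynomial $F$ of degree less than $d$ satisfies

$$F(0)=\sum_{l=1}^d\gamma_lF(s_l).\tag{1}$$

*One coordinate.* Let $A=U/d^2$, and let $\nu$ be uniform on $\{l^2A:0\le l\le d\}$. Let $\ell_0,\dots,\ell_d$ be the Lagrange basis for the nodes $0,1,4,\dots,d^2$. Define the signed measure

$$\sigma=\sum_{l=0}^d\ell_l(1/A)\,\langle l^2A\rangle-\langle0\rangle.$$

It has total mass $0$, and $\int u^e\,d\sigma=1$ for $1\le e\le d$.

For $y\in[0,1]$ we have $\ell_0(y)=\prod_{i=1}^d(1-y/i^2)\in[1-2y,1]$, and $|\ell_l(y)|\le y|\gamma_l|/l^2\le2y$ for $l\ge1$. So every atom of $\sigma$ has absolute value at most $2/A$, and $|\sigma|\le(4d/A)\nu$.

*All coordinates.* Let $\pi_s=(1-s)\langle0\rangle+s\nu$, and let

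$$M_{s,\theta}=\bigotimes_{g\in[W]}\big(\pi_s+\mathbf 1[g\in\theta]\,\sigma\big).$$

Consider a nonconstant monomial $q=\prod_{g\in G}u_g^{e_g}$ of degree at most $d$, with all $e_g\ge1$. Then

$$\int q\,dM_{s,\theta}=\prod_{g\in G}\Big(s\int u^{e_g}d\nu+\mathbf 1[g\in\theta]\Big).$$

Hence $\int q\,d(M_{s,\theta}-M_{s,\emptyset})$ is a polynomial in $s$ of degree less than $d$, and its value at $0$ is $q(1_\theta)-q(0)$. Define

$$E_\theta=\sum_{l=1}^d\gamma_l\,(M_{s_l,\theta}-M_{s_l,\emptyset}).$$

By (1), $\int q\,dE_\theta=q(1_\theta)-q(0)$. This also holds for constants, and therefore for all polynomials of degree at most $d$.

Since $\pi_{s_l}\ge s_l\nu$, we have $|\sigma|\le\frac{4d^3}{Al^2}\pi_{s_l}=\frac\delta{8wl^2}\pi_{s_l}$. At most $w$ coordinates are perturbed, so

$$|M_{s_l,\theta}-M_{s_l,\emptyset}|\le\Big(\big(1+\tfrac\delta{8wl^2}\big)^w-1\Big)M_{s_l,\emptyset}\le\frac\delta{4l^2}M_{s_l,\emptyset}.$$

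Let $M$ be the mixture of the distributions $M_{s_l,\emptyset}$ with weights proportional to $l^{-2}$. It has the form stated in Item 2. As $\sum_ll^{-2}\le2$, we get $|E_\theta|\le\delta M$.

Put $Q_\theta=\delta M-E_\theta$, which gives Item 2. For $q$ of degree at most $d$,

$$(1+\delta)\int q\,d\mathcal D_\theta=q(0)+\delta\int q\,dM,$$

which gives Item 1. ■

**Parameters.** Let $\eta=10^{-8}$, $\delta=\eta/(r+1)$ and $n=2K$. For a large constant $C_0$, set

$$d=\Big\lfloor\Big(\frac\Lambda{C_0r^2}\Big)^{1/9}\Big\rfloor,\quad w=8d,\quad\rho=\frac k{64rdK},\quad W=\Big\lceil\frac{d^2}\rho\Big\rceil,\quad U=\frac{32wd^5}\delta.$$

For $j\in[r]$ set

$$p_j=\frac1{16(4UW)^{j-1}},\qquad L_j=\frac2{\rho p_j},\qquad\text{and let}\qquad p_*=\frac1{UL_r}.$$

We have $4UW=O(r^2d^9K/k)$, $rdU=O(r^2d^7)$ and $\Lambda^r=k/(K/k)^{r-1}$. Thus, if $C_0$ is large enough,

$$p_*n=\frac k{1024\,rdU\,(4UW)^{r-1}}\ge\Big(\frac\Lambda{O(r^2d^9)}\Big)^r\ge200.\tag{2}$$

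Take the constant $C$ of Theorem 1.1 to be much larger than $C_0$. Its hypothesis then implies that $k$ and $d$ exceed any desired constant, that $K\le k^2$ and $r\le\log k$, and that $d^2\ge96\ln n$. Also, (2) and $r\ge2$ imply $\rho n\ge W$.

We identify a vector $z\in\{0,1\}^n$ with its support.

**Claim 3.2** *There are sets $G_1,\dots,G_W\subseteq[n]$, called* groups, *such that:*

1. *Every group has size at most $2\rho n$, and every variable lies in at most $2\rho W$ groups.*
2. *If $\rho|z|\ge32$, then at least $W/2$ groups satisfy $|z\cap G_g|\ge\rho|z|/2$.*

**Proof:** Put each variable in each group independently with probability $\rho$. By Chernoff's bound, Item 1 fails with probability at most $We^{-\rho n/3}+ne^{-\rho W/3}<1/2$.

For a fixed $z$ with $\rho|z|\ge32$, Item 2 fails with probability at most

$$2^We^{-\rho|z|W/16}\le e^{-\rho W|z|/32}\le n^{-3|z|}.$$

These probabilities sum to less than $1/2$. ■

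**The construction.** Fix such groups, and let $a(z)=(|z\cap G_g|)_{g\in[W]}$. Let $\mathcal D_\theta$ be the distributions of Claim 3.1. Apply that claim also with $W=w=1$, obtaining distributions $\mathcal D'_0,\mathcal D'_1$ on $[0,U]$ that correspond to $\theta=\emptyset$ and $\theta=\{1\}$. For $j\in[r]$ and $b\in\{0,1\}$ define

$$\kappa_{j,\theta}(z)=\mathop{\mathbb E}_{u\sim\mathcal D_\theta}e^{-p_j\,u\cdot a(z)},\qquad\kappa_{*,b}(z)=\mathop{\mathbb E}_{u\sim\mathcal D'_b}e^{-p_*u|z|}.$$

Choose the *secrets* $\theta_1,\dots,\theta_r$ to be independent uniform $w$-subsets of $[W]$, and put

$$\kappa(z)=\kappa_{*,b}(z)\prod_{j=1}^r\kappa_{j,\theta_j}(z).$$

Each factor is a mixture of functions $\prod_{i\in z}\lambda_i$ with $\lambda_i\in[0,1]$. Evaluated at $z=x\oplus y$, such a function is a tensor product of positive semidefinite $2\times2$ matrices. So all of these kernels, and their products, are positive semidefinite and take values in $[0,1]$.

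Add $n_0=\lceil\log_2(4n/\eta^2)\rceil\le k/2$ *selector* variables. For every assignment to the selectors, draw an independent centered Gaussian process on $\{0,1\}^n$ with covariance $\kappa(x\oplus y)+\eta\mathbf 1[x=y]$. All these processes use the same secrets. Let $f$ be the sign of the resulting function of $n+n_0$ variables.

**Claim 3.3** *Fix the secrets. With probability at least $0.99$, the function $f$ is $0.01$-close to a $k$-junta if $b=0$, and is $0.49$-far from every $K$-junta if $b=1$.*

**Proof:** Two centered Gaussians with correlation $c$ differ in sign with probability $\arccos(c)/\pi$.

Let $b=0$, and expand $\kappa$ using Item 2 of Claim 3.1. One term is

$$v\cdot\exp\Big(-\sum_jp_j\sum_{g\in\theta_j}|z\cap G_g|\Big),\qquad v=(1+\delta)^{-(r+1)}\ge1-\eta,$$

and the sum of the others is positive semidefinite. The process is therefore a sum of two independent processes, the first of which has the displayed covariance.

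The first process depends only on the selectors and on the groups in $\bigcup_j\theta_j$. These comprise at most $n_0+rw\cdot2\rho n\le k$ variables. At each point its correlation with the whole process is $\sqrt{v/(1+\eta)}$, so their signs differ with probability at most $\sqrt\eta=10^{-4}$. Markov's inequality completes this case.

Let $b=1$. For $|z|\ge n/8$, inequality (2) gives $\kappa(z)\le e^{-25}+\delta\le2\eta$. Let $H(z)$ be the average of $f(x)f(x\oplus z)$ over all inputs $x$, where $z$ does not affect the selectors. It is the mean of $2^{n_0}$ independent variables in $[-1,1]$, each with expectation at most $\frac2\pi\arcsin\kappa(z)\le\kappa(z)$. By Hoeffding's inequality, except with probability $2^ne^{-2n}$, we have $H(z)\le3\eta$ whenever $|z|\ge n/8$.

Let $J$ consist of the selectors and at most $K$ other variables. Then $\|P_Jf\|_2^2=\mathbb E_zH(z)$, where $z$ is a uniform subset of the at least $n/2$ remaining variables. This is at most $3\eta+e^{-K/8}\le4\eta$. Hence $c_K(f)\le2\sqrt\eta<0.02$. ■

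We next define a kernel that involves only the first $j$ secrets and does not involve $b$:

$$\kappa^{(j)}(z)=\kappa_{*,0}(z)\prod_{i\le j}\kappa_{i,\theta_i}(z)\prod_{j<i\le r}\kappa_{i,\emptyset}(z).$$

Call $z$ *$j$-safe* if $|z|<L_j$ or $\kappa_{j,\theta_j}(z)\le e^{-d}$.

**Claim 3.4** *For every $j\in[r]$:*

1. *If $z$ is $j$-safe, then $|\kappa(z)-\kappa^{(j)}(z)|\le re^{-d}$.*
2. *Every fixed $z$ is $j$-safe with probability at least $1-e^{-d}$ over $\theta_j$.*

**Proof:** If $\kappa_{j,\theta_j}(z)\le e^{-d}$, then both $\kappa(z)$ and $\kappa^{(j)}(z)$ lie in $[0,e^{-d}]$. So suppose that $|z|<L_j$. For $i>j$ and $u\in[0,U]^W$,

$$p_i\,u\cdot a(z)\le p_{j+1}U\cdot2\rho W\cdot L_j=1.$$

Likewise $p_*u|z|\le p_*UL_r=1$ for $u\in[0,U]$.

On $[0,1]$, the function $e^{-y}$ is within $1/(d+1)!$ of its Taylor polynomial of degree $d$. By Item 1 of Claim 3.1, replacing $\theta_i$ by $\emptyset$, or $b$ by $0$, changes the corresponding factor by at most $2/(d+1)!\le e^{-d}$. At most $r$ factors change, which proves Item 1.

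For Item 2 we may assume $|z|\ge L_j$, so that $\rho|z|\ge2/p_j\ge32$. By Claim 3.2, at least $W/2$ groups satisfy $p_j|z\cap G_g|\ge1$. By Hoeffding's inequality for sampling without replacement, $\theta_j$ contains at least $w/4=2d$ of them, except with probability $e^{-w/8}=e^{-d}$. When it does, Item 2 of Claim 3.1 gives

$$\kappa_{j,\theta_j}(z)\le e^{-2d}+2\delta\Big(1-\frac{1-1/e}{2d^2}\Big)^{W/2}\le e^{-2d}+2\delta e^{-W/(8d^2)}\le e^{-d},$$

where we used $W\ge64d^3$. ■

**Claim 3.5** *Let $\Gamma,\Gamma'\succeq\eta I$ be covariance matrices of dimension at most $q$ whose entries differ by at most $\Delta$. The probabilities of any sign pattern under the two centered Gaussian distributions are within a factor $\exp(q^2\Delta/\eta)$ of each other.*

**Proof:** Put $s=1+q\Delta/\eta$. Then $\Gamma'\preceq s\Gamma\preceq s^2\Gamma'$. So the density for $\Gamma'$ is at most $\sqrt{\det(s\Gamma)/\det\Gamma'}\le s^q$ times the density for $s\Gamma$. Sign patterns have the same probabilities under $s\Gamma$ as under $\Gamma$. The other direction is symmetric. ■

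**Proof of Theorem 1.1:** Fix a deterministic $r$-round algorithm that makes at most $q\le e^{d/4}$ queries. For a transcript $\tau$, let $X_j$ be the set of points queried in the first $j$ rounds, and let $\tau_j$ be the answers on $X_j$.

Let $\Gamma$ be the covariance of the whole process, including the selectors. Let $\Gamma_j$ be the covariance obtained by using $\kappa^{(j)}$ in place of $\kappa$. Write $\Gamma[\tau_j]$ for the probability of the sign pattern $\tau_j$ on $X_j$ under $\Gamma$, with $\Gamma[\tau_0]=1$. Given the secrets and $b$, the probability of $\tau$ is

$$\prod_{j=1}^r\frac{\Gamma[\tau_j]}{\Gamma[\tau_{j-1}]}.\tag{3}$$

Consider an *ideal* experiment with the same distribution of secrets. In it, round $j$ is answered according to $\Gamma_j$, conditioned on the earlier answers. Given the secrets, the probability of $\tau$ is then

$$\prod_{j=1}^r\frac{\Gamma_j[\tau_j]}{\Gamma_j[\tau_{j-1}]}.\tag{4}$$

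The ideal experiment does not involve $b$. Moreover, its first $j-1$ rounds involve only $\theta_1,\dots,\theta_{j-1}$, so $X_j$ is independent of $\theta_j$.

Call an outcome, meaning the secrets together with $\tau$, *safe* if for every $j$ the difference of any two points of $X_j$ is $j$-safe, ignoring the selectors. By Item 2 of Claim 3.4, the ideal outcome is safe with probability at least $1-rq^2e^{-d}$.

For a safe outcome, $\Gamma$ and $\Gamma_j$ differ by at most $re^{-d}$ in every entry indexed by $X_j$. Applying Claim 3.5 to each numerator and denominator shows that (3) is at least $\exp(-2r^2q^2e^{-d}/\eta)$ times (4). So for either value of $b$, the real and ideal experiments have total variation distance at most

$$3r^2q^2e^{-d}/\eta\le3r^2e^{-d/2}/\eta\le0.01.$$

The last inequality holds because $r\le\log k$, $d^2\ge96\ln k$, and $k$ is large.

The acceptance probabilities for $b=0$ and $b=1$ therefore differ by at most $0.02$. By averaging, the same is true of randomized algorithms. By Claim 3.3, a tester must make them differ by more than $0.3$. ■

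### 3.2 The Algorithm

Let $\xi=\epsilon/10$, and partition the variables as in Claim 2.1. We shall compute a number $\hat c$ that, with probability at least $2/3$, satisfies

$$c_k(f)-5\xi\le\hat c\le c_K(f)+5\xi.\tag{5}$$

The tester accepts exactly when $\hat c\ge1-\alpha_1-\alpha_2$.

The algorithm maintains a *state* $(V,t)$, where $V$ is a set of blocks and $t>0$. The initial state is $(\emptyset,k)$.

For the analysis, fix a set $S$ of at most $k$ blocks with $\|P_Sf\|_1\ge c_k(f)$. Call $T\subseteq S$ *live* if $|T\setminus V|\le t$ for every state reached so far, and *lost* otherwise. Initially all subsets of $S$ are live. Once $t<1$, every live set is contained in $V$.

The state is updated by the procedure in Figure 1. Its argument $\lambda$ will be identically $1$ until Section 4.

> **Shrink**
>
> Input: A state $(V,t)$ with $t\ge1$, a factor $\beta\ge1$, a loss parameter $\zeta$, and a multiplier $\lambda$ with values in $[0,1]$.
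>
> 1. Let $\tau=\zeta t/(24\beta k)$. For every block $i\notin V$, estimate to within $\tau$ the quantity
> $$I_i=\sum_{T\ni i}\mu(T)\,\lambda(T)\,e^{-|T\setminus V|/t}.$$
> 2. Add to $V$ all blocks whose estimate is at least $2\tau$, and divide $t$ by $\beta$.

Figure 1: The procedure Shrink.

**Claim 3.6** *Suppose that the estimates are accurate and that $\lambda\ge1/e$ on the live sets. Then **Shrink** adds at most $9\beta k/\zeta$ blocks, and the sets that become lost have total $\mu$-mass at most $\zeta$.*

**Proof:** Since $xe^{-x/t}\le t/e$, we have $\sum_{i\notin V}I_i\le t/e$. Every added block has $I_i\ge\tau$, which gives the first assertion.

Let $V'$ be the new set. Every block outside $V'$ has $I_i\le3\tau$. Summing over the sets that were live before the call,

$$\sum_{T\text{ live}}\mu(T)\,|T\setminus V'|\le e^2\sum_{i\in S\setminus V'}I_i\le3e^2k\tau\le\zeta t/\beta.$$

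The second assertion follows from Markov's inequality. ■

**Proof of Theorem 1.2:** We may assume that $K$ is the least integer allowed by the theorem. Let $\zeta=\xi^2/r$ and $\beta=(2k)^{1/(r-1)}$. Call **Shrink** with $\lambda=1$, once per round, until $t<1$. This takes at most $r-1$ rounds.

Each $I_i$ equals $\mu(b)$ for a multiplier $b$ of weight at most $2$. By Claim 2.2, $\mathrm{poly}(k,r,1/\epsilon)$ queries make all the estimates accurate with probability $0.95$.

By Claim 3.6, the final set has size $|V|\le9r\beta k/\zeta\le K$, and the lost sets have mass at most $\xi^2$. Every $T\subseteq S$ that is not contained in $V$ is lost. Hence

$$\|P_Vf\|_1\ge\|P_{S\cap V}f\|_1\ge\|P_Sf\|_1-\xi\ge c_k(f)-\xi.$$

Claim 2.1 gives $\|P_Vf\|_1\le c_K(f)+\xi$.

In one more round, choose $O(1/\xi^2)$ uniform points $x$, estimate each $P_Vf(x)$ by Claim 2.2, and average the absolute values. With probability $0.95$ the result is within $\xi$ of $\|P_Vf\|_1$, which gives (5). ■

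## 4 Smaller Approximation Factors, and a Single Round

### 4.1 Below the Threshold

We first show that a larger batch of queries can serve for many future states at once. We use the following fact [20, Theorem 4.1]. For $a>0$ and $0<\tau\le1/2$, some polynomial of degree $O\big(\sqrt{\max\{a,\log(1/\tau)\}\log(1/\tau)}\big)$ is within $\tau$ of $e^{-y}$ on $[0,a]$.

**Claim 4.1** *Given $V_0\subseteq[m]$, $t_0\ge1$, $R\ge1$ and $0<\tau<1/3$, there is a list of at most*

$$N=\exp\big(O(\sqrt R\,\log(1/\tau)\log m)\big)$$

*multipliers, each of weight at most $N$, with the following property. For every $V\supseteq V_0$ and $t\ge t_0/R$, the multiplier*

$$\exp\big(-|T\setminus V_0|/t_0-|T\setminus V|/t\big)$$

*is pointwise within $\tau$ of a linear combination of the list. The coefficients do not depend on $f$ and are at most $N$ in absolute value.*

**Proof:** Write $X=|T\setminus V_0|$ and $Y=|T\setminus V|$, so that $Y\le X\le m$. Let $t_1=t_0\ln(3/\tau)$.

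For some $d=\Theta(\sqrt R\log(1/\tau))$ that does not depend on $t$, there is a polynomial $p$ of degree at most $d$ that is within $\tau/3$ of $e^{-Y/t}$ on $[0,30t_1]$. By the extremal property of Chebyshev polynomials, $|p|\le2(4m)^d$ on $[0,m]$.

For a sufficiently large $d'=O(d\log m)$, define

$$\Phi(X)=\Pr\big[\mathrm{Bin}(d',e^{-X/(10t_1)})\ge d'/2\big].$$

Expanding the binomial sum shows that $\Phi$ has weight at most $3^{d'}$. By Hoeffding's inequality, $\Phi\ge1-e^{-0.3d'}$ for $X\le t_1$, and $\Phi\le e^{-0.3d'}$ for $X\ge30t_1$.

We use the approximation $e^{-X/t_0}\Phi(X)p(Y)$. Its error is at most $\tau$ in each of three ranges:

- For $X\le t_1$, the error is at most $\tau/3+2e^{-0.3d'}$.
- For $t_1<X\le30t_1$, it is at most $3e^{-X/t_0}$.
- For $X>30t_1$, it is at most $\tau/3+2(4m)^de^{-0.3d'}$.

Finally, Newton's formula writes $p(Y)$ on $\{0,\dots,m\}$ as a combination of the $\binom Yj$ with $j\le\min\{d,m\}$, with coefficients at most $2(8m)^d$ in absolute value. Each $\binom Yj$ is the sum of $\mathbf 1[A\subseteq T]$ over the $j$-subsets $A$ of $[m]\setminus V$. So the list can consist of the multipliers $e^{-X/t_0}\Phi(X)\mathbf 1[A\subseteq T]$ with $|A|\le d$. ■

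**Proof of Theorem 1.3:** Keep the notation of Section 3.2. Let $\ell=\lceil\log_2(2k)\rceil$, $\zeta=\xi^2/\ell$ and $\beta=\zeta K/(9\ell k)$. The hypothesis ensures that $\beta\ge2$. Let $R\ge1$ be the least power of two with $(\beta R)^{r-1}R\ge k$. Then $R=O(1+\ell\Lambda/\zeta)$.

Consider a round that starts in a state $(V_0,t_0)$ with $t_0\ge1$. Apply Claim 4.1 with accuracy $1/(6K)$. For every $b$ in the list and every block $i$, estimate $\mu(b\cdot\mathbf 1[i\in T])$ to within $1/(6KN^2)$.

Put $\lambda(T)=e^{-|T\setminus V_0|/t_0}$, which is at least $1/e$ on the live sets. With no further queries, we can now compute every $I_i$ to within $1/(3K)$, for every state with $V\supseteq V_0$ and $t\ge t_0/R$. Since $\zeta/(24\beta k)\ge1/(3K)$, this is accurate enough for **Shrink** with any factor up to $\beta$.

Within the round, call **Shrink** $\log_2R$ times with factor $2$ and then once with factor $\beta$, stopping as soon as $t<1$. Unless it stops, a round divides $t$ by $\beta R$. Thus round $r$ starts with $t_0\le R$ and ends with $t<1$.

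Every call at least halves $t$, so there are at most $\ell$ calls in total. By Claim 3.6, the final set $V$ has size at most $K$, and the lost sets have mass at most $\xi^2$.

If $t<1$ already before round $r$, we finish as in Theorem 1.2. Otherwise $\hat c$ must be obtained from queries chosen before the final $V$ is known. Let $(V_0,t_0)$ be the state at the start of round $r$, and put

$$b(T)=e^{-\xi|T\setminus V_0|/t_0}\,\mathbf 1[T\subseteq V].$$

The function $f^b$ is a convex combination of functions $P_BP_Vf$, so $\|f^b\|_1\le\|P_Vf\|_1\le c_K(f)+\xi$. On live sets $b\ge1-\xi$, so $\|P_S(f-f^b)\|_2^2\le2\xi^2$. Hence $\|f^b\|_1\ge\|P_Sf^b\|_1\ge c_k(f)-2\xi$.

The indicator $\mathbf 1[T\subseteq V]$ is within $\xi$ of $e^{-|T\setminus V|\ln(1/\xi)}$. Apply Claim 4.1 again, with parameters $V_0$, $t_0/\xi$, $(R/\xi)\ln(1/\xi)$ and $\xi$, and denote the resulting bound by $N'$. Whatever $V$ turns out to be, some known combination $b'$ of this second list is within $2\xi$ of $b$. Consequently $\|f^b-f^{b'}\|_2\le2\xi$.

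In round $r$, also choose $\mathrm{poly}(N'/\xi)$ independent uniform points $x$. At each of them, estimate $f^a(x)$ to within $\xi/(2N'^2)$ for every member $a$ of the second list. The points are independent of $V$, and $|f^{b'}|\le N'^3$. By Hoeffding's inequality we obtain, with probability $0.95$, an estimate $\hat c$ of $\|f^{b'}\|_1$ to within $\xi$. This estimate satisfies (5).

By Claim 2.2, $\mathrm{poly}(N,N',m)$ queries make all the estimates accurate with probability $0.95$. This is the claimed bound. ■

### 4.2 A Single Round

We adapt the construction of Chen et al. [8], which builds on [18]. Random signs in the threshold function make the bound independent of $K$.

**Proof of Theorem 1.4:** Let $c=1/200$, and let $n\ge2\cdot10^4K$ be odd and sufficiently large. Choose a set $J\subseteq[n]$ by $k$ independent uniform draws, uniform signs $s_1,\dots,s_n$, and a uniformly random function $\varphi:\{0,1\}^J\to\{-1,1\}$. Put $\sigma(x)=\sum_is_i(-1)^{x_i}$.

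If $|\sigma(x)|\le c\sqrt n$, set $f_0(x)=f_1(x)=1$. This happens on at most a $0.005$ fraction of the inputs. Elsewhere set

$$f_0(x)=\varphi(x_J),\qquad f_1(x)=\varphi(x_J)\,\mathrm{sign}\,\sigma(x).$$

Clearly $f_0$ is $0.01$-close to a $k$-junta. The function $\mathrm{sign}\,\sigma$ has mean zero, and its squared Fourier coefficients are invariant under permutations of the variables. Hence $\|P_A\,\mathrm{sign}\,\sigma\|_2^2\le|A|/n$ for every $A$. So $\varphi\cdot\mathrm{sign}\,\sigma$ has correlation at most $\sqrt{2K/n}\le0.01$ with every $K$-junta, and $f_1$ is $0.49$-far from all of them.

Fix $q$ queries. Given $J$ and $s$, the answers from $f_0$ and $f_1$ are identically distributed, unless some two queries satisfy $x_J=y_J$, $\sigma(x)>c\sqrt n$ and $\sigma(y)<-c\sqrt n$.

Suppose that $x$ and $y$ differ in $\delta n$ positions. The first condition has probability at most $e^{-\delta k}$. Independently, by Hoeffding's inequality, the other two hold together with probability at most $e^{-c^2/(2\delta)}$. The product is at most $e^{-c\sqrt{2k}}$. A tester must therefore have $q^2e^{-c\sqrt{2k}}\ge1/3$. ■

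## 5 Other Finite Product Domains

**Theorem 5.1** *Theorems 1.2 and 1.3 hold for functions $f:Y_1\times\dots\times Y_n\to\{-1,1\}$ on any finite product domain, when distance is measured under a product distribution that the tester can sample.*

**Proof:** Replace $\hat f(U)\chi_U$ by the component indexed by $U$ in the Efron–Stein decomposition of $f$, and replace $\hat f(U)^2$ by its squared norm. These components are orthogonal, and the conditional expectation $P_J$ keeps exactly those with $U\subseteq J$. No other property of the Fourier expansion is used in Sections 2, 3.2 and 4.1. Blocks are resampled by copying them from a fresh sample. ■
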